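\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cQ}{\mathcal{Q}}\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}\newcommand{\cF}{\mathcal{F}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bb}{\mathbf{b}}
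\newcommand{\be}{\mathbf{e}}\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\vbar}{\overline{\mathbf{v}}_N}
\newcommand{\ue}{\underline{\epsilon}}\newcommand{\ur}{\underline{\rho}}
\newcommand{\ud}{\underline{\delta}}\newcommand{\uk}{\underline{\kappa}}
\newcommand{\Bias}{\mathrm{Bias}}\newcommand{\Var}{\mathrm{Variance}}

\title{A Short Proof of the Scaling Laws for Precision\\ in High-Dimensional Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scaling laws for low-precision training describe how the test risk depends on model size, data size and rounding error. Zhang, Tang, Liang and Zou (2026) proved such laws for quantized SGD in sketched linear regression, under multiplicative and additive quantization. We give a short proof that covers both schemes at once. The variance is controlled by one telescoping sum, and the bias by a triangle inequality at an explicit vector. The only nonelementary input is the classical bound on the extreme singular values of a Gaussian matrix. The argument drops the commutativity hypothesis of the original theorems, sharpens their quantization terms, and also recovers the accompanying lower bounds. When the rounding variances are known up to constants and the gradient noise is moderate, our upper and lower bounds match. In particular, additive feature noise of variance $\delta$ reduces a model of size $M$ to effective size $\min\{M,\delta^{-1/a}\}$, where $a$ is the exponent of the data spectrum.
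\end{abstract}

\section{Introduction}
The loss of a large language model falls predictably with its parameter count and its training data \citep{kaplan,hoffmann}. Such models are now trained with few bits per number, so precision has become a third resource to budget. Experiments suggest two descriptions of its cost: a smaller effective model \citep{kumar}, or an extra term in the loss \citep{sun}.

\citet{ztlz} analyzed both descriptions in sketched linear regression. Their main result is a risk upper bound, stated as Theorem 4.1 for multiplicative quantization and Theorem 4.2 for additive quantization. The proof propagates the covariance of the iterates through fourth-order operators, separately for the two schemes. It takes twenty-six lemmas in their Appendix C, together with auxiliary lemmas and the spectral and approximation estimates of \citet{lin}. We prove a stronger bound with five short lemmas, using no result from either paper.

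\paragraph{Our setting.} The model is that of \citet{ztlz}. An input $\bx$ of dimension $p\le\infty$ is observed through a sketch $\bS$, which has $M$ rows and independent $\mathcal N(0,1/M)$ entries. The risk of $\bv\in\mathbb R^M$ is $\cR_M(\bv)=\frac12\E(\langle\bS\bx,\bv\rangle-y)^2$. Starting at $\bv_0=0$, quantized SGD reads independent samples $(\bx_t,y_t)_{t=1}^N$ and computes
\begin{equation}\label{eq:sgd}
\begin{gathered}
\bv_t=\bv_{t-1}+\gamma g_t\bz_t,\qquad \bz_t=\cQ_f\big(\cQ_s(\bS)\cQ_d(\bx_t)\big),\\
g_t=\cQ_o\Big(\cQ_l(y_t)-\cQ_a\big(\bz_t^\top\cQ_p(\bv_{t-1})\big)\Big).
\end{gathered}
\end{equation}
The subscripts $d,s,f,l,p,a,o$ mark the quantizers of the data, sketch, feature, label, parameter, activation and output gradient. The algorithm returns $\vbar=\frac1N\sum_{t=0}^{N-1}\bv_t$.

\paragraph{Notations.} We write $\preceq$ for the positive semi-definite (PSD) order, $\|\bu\|_\bB^2=\bu^\top\bB\bu$, and $\mu_j(\bB)$ for the $j$-th largest eigenvalue. Every expectation is conditional on $\bS$. The symbols $\lesssim,\gtrsim,\eqsim$ hide constants that depend only on the power law and on the moment constants $\alpha,\beta,\overline\sigma,\underline\sigma$ of Section~\ref{sec:data}. Between matrices they refer to the PSD order. A subscript, as in $\lesssim_\gamma$, allows dependence on the stepsize as well.

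\paragraph{Our main results.} Let the data spectrum decay with exponent $a>1$, and let $\sigma^2$ be the variance of the label noise. We show that
\[
\E\cR_M(\vbar)-\frac{\sigma^2}2\lesssim \frac1{M^{a-1}}+\frac{1+\kappa\gamma}{(N\gamma)^{(a-1)/a}}+
\begin{cases}\rho^2&\text{(multiplicative)},\\ \delta^{(a-1)/a}&\text{(additive)}.\end{cases}
\]
Here $\kappa$ measures the amplification of gradient noise, while $\rho$ and $\delta$ are the relative and absolute variances of the feature error. Theorems~\ref{thm:mult} and~\ref{thm:add} give the formal statements, which contain the two upper bounds of \citet{ztlz} over their whole stepsize range. Theorem~\ref{thm:low} contains their two lower bounds. It also exhibits the loss of model size under additive quantization, which they left open on the lower-bound side.

\section{Related Work}
\paragraph{Scaling laws for quantized training.} The quantized recursion and the two error models come from \citet{zsz}. \citet{ztlz} added the sketch and the lower bounds, and we know of no other proof of their theorems. \citet{wm} obtain matching bounds, through second-moment recursions, for a different algorithm that rounds the forward and backward features independently. That input noise acts as a quadratic penalty is an old observation \citep{bishop}, and it explains the form of our bias bound.

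\paragraph{High-dimensional linear regression via SGD.} The original proof follows the operator method of \citet{zou}. For unquantized Gaussian data, \citet{meterez} simplify that method by tracking only the diagonal of the covariance, with separate bias and variance recursions. We instead expand the average around the mean dynamics, as in \citet{pj} and in the additive-noise analyses of \citet{bm} and \citet{dfb}. \citet{zlg} use the same split into mean and fluctuation to get sharp bounds for tail averaging. Our telescoping step is the standard potential argument for online gradient descent \citep{clw}, with the origin as reference point. \citet{meterez} apply a similar sum to their bias recursion.

\paragraph{Theoretical understandings of scaling laws.} \citet{lin} proved the full-precision law in this model, by way of two-sided estimates on every eigenvalue of the sketched covariance. We use the pseudo-inverse of the leading block of the sketch instead. This device is borrowed from randomized low-rank approximation \citep{hmt}, and \citet{chen} use it for sketched softmax regression. We bound the effective dimension by writing it as a sum of ridge leverage scores \citep{am}.

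\section{Theoretical Setup}
The assumptions below are those of \citet{ztlz}, or weaker.

\subsection{Quantization Operation}
\begin{assumption}[Unbiased quantization]\label{as:unb}
Each call to a quantizer uses fresh randomness, and $\E[\cQ_i(\bu)\mid\bu]=\bu$.
\end{assumption}

\begin{definition}\label{def:q}
Let $\be=\cQ(\bu)-\bu$ for a vector or scalar input, and $\boldsymbol\Xi=\cQ(\bU)-\bU$ for a matrix input. The quantizer has \emph{level} $\epsilon$ if, for every input and every PSD matrix $\bB$,
\begin{align*}
\text{multiplicative case:}&& \E\,\be\be^\top&\preceq\epsilon\,\bu\bu^\top, & \E\,\boldsymbol\Xi\bB\boldsymbol\Xi^\top&\preceq\epsilon\,\bU\bB\bU^\top;\\
\text{additive case:}&& \E\,\be\be^\top&\preceq\epsilon\,\bI, & \E\,\boldsymbol\Xi\bB\boldsymbol\Xi^\top&\preceq\epsilon\tr(\bB)\,\bI.
\end{align*}
It has \emph{lower level} $\ue$ if the reverse inequalities hold with $\ue$ in place of $\epsilon$.
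\end{definition}

The quantizers $\cQ_i$, $i\in\{d,s,f,p,a,o\}$, are either all multiplicative or all additive. Their levels are $\epsilon_i$ and their lower levels are $\ue_i$, where $\ue_i=0$ is always allowed.

\subsection{Data Model}\label{sec:data}
Let $\bz$ be a quantized feature as in \eqref{eq:sgd}, and set
\[
\bH=\E\,\bx\bx^\top,\qquad \bA=\bS\bH\bS^\top,\qquad \bK=\E\,\bz\bz^\top,\qquad \bD=\bK-\bA .
\]
The matrix $\bK$ is called $\bH_f^{(q)}$ by \citet{ztlz}. They work with $p\gg M$. We need $p\ge M$ for the upper bounds, which makes $\bA$ almost surely invertible, and $p\ge2M$ for the lower bounds.

\begin{assumption}[Distributional conditions]\label{as:data}
The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\bH$ satisfy $\lambda_i\eqsim i^{-a}$ with $a>1$. The labels satisfy $\E[y\mid\bx]=\bx^\top\bw^*$, and $\sigma^2=\E(y-\bx^\top\bw^*)^2$. The target $\bw^*$ is drawn independently of the sketch and the inputs, with $\E\,\bw^*\bw^{*\top}=\bI$.
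\end{assumption}

Given $\bw^*$, let $\bv^*$ minimize $\E(\cQ_l(y)-\bz^\top\bv)^2$, and put $\xi=\cQ_l(y)-\bz^\top\bv^*$. The next two assumptions are conditional on $\bw^*$, and $\bB$ ranges over PSD matrices.

\begin{assumption}[Upper moment conditions]\label{as:up}
$\E[(\bz^\top\bB\bz)\bz\bz^\top]\preceq\alpha\tr(\bK\bB)\bK$ and $\E[\xi^2\bz\bz^\top]\preceq\overline\sigma^2\bK$.
\end{assumption}

\begin{assumption}[Lower moment conditions]\label{as:low}
We have $\E[\xi\mid\bz]=0$. For some $\beta,\underline\sigma>0$, we have $\E[(\bz^\top\bB\bz)\bz\bz^\top]\succeq\beta\tr(\bK\bB)\bK$ and $\E[\xi^2\bz\bz^\top]\succeq\underline\sigma^2\bK$.
\end{assumption}

\section{Main Theory}
We bound the reducible part of the risk,
\[
\cE:=2\,\E\cR_M(\vbar)-\sigma^2=\E\|\bS^\top\vbar-\bw^*\|_\bH^2 ,
\]
averaged over the target, the samples and the rounding. All results hold on one event for $\bS$, which does not depend on $N$, $\gamma$ or the quantizers.

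\subsection{Multiplicative Quantization}
In the multiplicative case, define
\[
\rho=(1+\epsilon_d)(1+\epsilon_s)(1+\epsilon_f)-1,\qquad
\kappa=(1+\epsilon_p)(1+\epsilon_a)(1+\epsilon_o),\qquad \epsilon_3=\frac\rho{1+\rho}.
\]
In the notation of \citet{ztlz}, $\kappa=1+\overline\epsilon_2^{(M)}$ and $\epsilon_3=\overline\epsilon_3^{(M)}$.

\begin{theorem}[Multiplicative upper bound]\label{thm:mult}
Let Assumptions~\ref{as:unb}--\ref{as:up} hold with multiplicative quantizers, and let $\gamma\le1/(\kappa\alpha\tr\bK)$. With probability at least $1-e^{-\Omega(M)}$ over $\bS$,
\begin{equation}\label{eq:mult}
\cE\lesssim\min\big\{1,\ M^{1-a}+(N\gamma)^{1/a-1}+\rho^2\big\}+\frac{\kappa(N\gamma)^{1/a}}N .
\end{equation}
In particular, with $M_{\rm eff}=M$ and $N_{\rm eff}=N\big[\kappa(1-\epsilon_3)^{-1/a}\big]^{-a/(a-1)}$,
\begin{equation}\label{eq:orig}
\E\cR_M(\vbar)\lesssim_\gamma\frac1{M_{\rm eff}^{a-1}}+\frac1{N_{\rm eff}^{(a-1)/a}}+\sigma^2+\epsilon_3 .
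\end{equation}
\end{theorem}

Inequality \eqref{eq:orig} is Theorem 4.1 of \citet{ztlz}, without the hypothesis that $\bK$ and $\bA$ commute. The stepsize is a constant in their statement too, since their Appendix E replaces $(N\gamma)^{1/a-1}$ by $N^{1/a-1}$. Inequality \eqref{eq:mult} makes this dependence explicit.

\subsection{Additive Quantization}
In the additive case, define
\[
\delta=\epsilon_f+\epsilon_s(1+\epsilon_dp)+\epsilon_d\frac pM,\qquad
\kappa=1+\epsilon_a+\epsilon_o+\epsilon_p(1+M\delta),\qquad \epsilon_3=\frac\delta{M^{-a}+\delta}.
\]
Now $\kappa=1+\overline\epsilon_2^{(A)}$ and $\epsilon_3=\overline\epsilon_3^{(A)}$. If $p=\infty$, these are finite only for $\epsilon_d=0$, and we then read $\epsilon_dp=0$.

\begin{theorem}[Additive upper bound]\label{thm:add}
Let Assumptions~\ref{as:unb}--\ref{as:up} hold with additive quantizers, and let $\gamma\le1/(\alpha\tr\bK)$. With probability at least $1-e^{-\Omega(M)}$ over $\bS$,
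\begin{equation}\label{eq:add}
\cE\lesssim\min\big\{1,\ M^{1-a}+(N\gamma)^{1/a-1}+\delta^{1-1/a}\big\}+\frac{\kappa(N\gamma)^{1/a}}N .
\end{equation}
In particular, \eqref{eq:orig} holds with the same formula for $N_{\rm eff}$ and with
\[
M_{\rm eff}=M\Big[1+\frac{\kappa\,\epsilon_3^2}{1-\epsilon_3}\Big]^{-1/(a-1)}.
\]
\end{theorem}

The last assertion is Theorem 4.2 of \citet{ztlz}, again without commutativity. It holds even with $M_{\rm eff}=M$, as does a variant in their Appendix E. In \eqref{eq:add}, the loss of model size is carried by the term $\delta^{1-1/a}$, and we show next that this term is necessary.

\subsection{Lower Bound Analysis}
Define $\ur$ and $\ud$ from the lower levels by the formulas for $\rho$ and $\delta$, and put $\ue'=(1+\ue_p)(1+\ue_a)-1$. The remaining coefficients are as follows, with $0^{-1/a}=\infty$.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c}
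&\text{multiplicative}&\text{additive}\\\hline
\underline\Delta&\ur^2&\ud^{1-1/a}\\
\ue_3&\ur/(1+\ur)&\ud/(1+\ud)\\
\uk&(1+\ue_o)\big(1+\ue'/(1+\rho)\big)&1+\ue_a+\ue_o+\ue_p(1+M\ud)\\
n&\big((1+\ur)N\gamma\big)^{1/a}&\big((N\gamma)^{-1}-\ud\big)_+^{-1/a}
\end{array}
\]

\begin{theorem}[Lower bounds for both schemes]\label{thm:low}
Let Assumptions~\ref{as:unb}--\ref{as:up} hold, with $p\ge2M$ and $\gamma\le1/\mu_1(\bK)$. With probability at least $1-e^{-\Omega(M)}$ over $\bS$,
\begin{equation}\label{eq:low1}
\cE\gtrsim\min\big\{1,\ M^{1-a}+(N\gamma)^{1/a-1}+\underline\Delta\big\}.
\end{equation}
If Assumption~\ref{as:low} also holds and $N\ge8$, then
\begin{equation}\label{eq:low2}
\cE\gtrsim_\gamma(1-\epsilon_3)\,\uk\,\frac{\min\{M,n\}}N .
\end{equation}
If moreover $n\le M$ or $M^{1-a}\ge(1-\epsilon_3)\uk n/(N\gamma)$, then
\begin{equation}\label{eq:low3}
\E\cR_M(\vbar)\gtrsim_\gamma M^{1-a}+\frac{(1-\epsilon_3)\uk\, n}{\gamma^{1/a}N}+\sigma^2+\ue_3^2+\frac{\ue_3(1-\epsilon_3)}N .
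\end{equation}
\end{theorem}

Inequality \eqref{eq:low3} gives Theorems 4.3 and 4.4 of \citet{ztlz}. Its second term equals their $N_{\rm eff}^{-(a-1)/a}$, and the two regimes are those to which they restrict these theorems (see their Theorems E.2 and E.4). The bound \eqref{eq:low1} needs neither a regime nor Assumption~\ref{as:low}, and it determines the order of the risk.

\begin{corollary}[Matching bounds]\label{cor}
In Theorem~\ref{thm:mult} or~\ref{thm:add}, suppose that $p\ge2M$, $N\gamma\ge1$, and $\epsilon_i\lesssim\ue_i$ for $i\in\{d,s,f\}$. In the additive case, suppose also that $\delta\le1$ and $\kappa\gamma\lesssim1$. Then
\[
\cE\eqsim(N\gamma)^{1/a-1}+\begin{cases}M^{1-a}+\epsilon_3^2&\text{(multiplicative)},\\ \min\{M,\delta^{-1/a}\}^{1-a}&\text{(additive)}.\end{cases}
\]
\end{corollary}

\section{Proof Overview}
\paragraph{A proof roadmap.} The recursion \eqref{eq:sgd} is gradient descent on a quadratic with Hessian $\bK$, perturbed by martingale differences. Its average is therefore an explicit linear function of those differences. This splits $\cE$ exactly into the error of the mean output ($\Bias$) and the fluctuation around it ($\Var$). The approximation error and the error floor caused by quantization both lie inside $\Bias$, and need no separate treatment.

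\paragraph{Step 1: Risk bounds under a general spectrum.} The gradient noise grows with the iterate, and the iterate absorbs the noise. This feedback is the reason for the covariance recursions in earlier proofs. We need only the \emph{time average} of the noise level, and telescoping $\E\|\bv_t\|^2$ shows that it is $O(\kappa)$. With $\tau=1/(N\gamma)$, this gives
\[
\Var\lesssim\frac\kappa N\tr\big(\bA(\bA+\tau\bI)^{-1}\big).
\]
For the bias, the original proof bounds the Euclidean norm of a component of $\bv^*$. That requires control of $\|\bK^{-1}\bA\|$, which is where commutativity enters. We compare the mean output with an arbitrary vector $\bu=\bu(\bw^*)$ instead, and obtain
\[
\Bias\le3\,\E\Big[\|\bS^\top\bu-\bw^*\|_\bH^2+\tau\|\bu\|^2+\|\bD\bu\|_{\bK^{-1}}^2\Big].
\]
The three terms are the costs of the sketch, of finite training time, and of quantization.

\paragraph{Step 2: Risk bounds under a polynomial spectrum.} We work in an eigenbasis of $\bH$. By rotation invariance, the columns $\bs_1,\bs_2,\dots$ of $\bS$ are still independent $\mathcal N(0,\bI/M)$ vectors, and $\bA=\sum_i\lambda_i\bs_i\bs_i^\top$. Write
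\[
\bS_k=(\bs_1,\dots,\bs_k),\qquad T_k=\sum_{i>k}\lambda_i\|\bs_i\|^2 .
\]
We take for $\bu$ the shortest vector such that $\bS^\top\bu$ agrees with $\bw^*$ in the first $k$ coordinates. Both bounds of Step 1 are then evaluated with the following lemma, which is proved in Appendix~\ref{app:conc}. Its last item is used only for the lower bounds.

\begin{lemma}[The sketch]\label{lem:sketch}
For $M\ge4$, the following hold together with probability at least $1-e^{-\Omega(M)}$.
\begin{itemize}
\item[\rm(S1)] $\bS_k^\top\bS_k\succeq\bI/16$ for $1\le k\le M/4$.
\item[\rm(S2)] $T_k\le2\sum_{i>k}\lambda_i\lesssim(k+1)^{1-a}$ for $0\le k<M$. In particular, $\tr\bA=T_0\lesssim1$.
\item[\rm(S3)] $\bS\bS^\top\preceq9(p/M)\bI$ if $p<\infty$.
\item[\rm(S4)] If $p\ge2M$, then $\bS_q\bS_q^\top\succeq\frac q{36M}\bI$ for each finite $q\in\{2M,p\}$.
\end{itemize}
\end{lemma}

\section{Conclusion}
The precision scaling laws of \citet{ztlz} follow from a martingale expansion, a telescoping sum and one comparison vector. The proof also separates the roles of the quantizers. Rounding the parameters, activations and output gradients affects only the variance. Multiplicative feature error shrinks the predictor, at a cost quadratic in its level. Additive feature error acts as a ridge penalty, and so caps the number of directions that can be learned.

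\paragraph{Limitations.} We keep the idealized error models of Definition~\ref{def:q}, which practical stochastic rounding need not satisfy \citep{wm}. The matching bounds require comparable upper and lower levels. The proof also relies on the linearity of the model and on iterate averaging.

\appendix
\section*{Appendix}
Throughout, $\tau=1/(N\gamma)$, and outside Appendix~\ref{app:conc} we fix a sketch that satisfies Lemma~\ref{lem:sketch}. Every theorem has $\gamma\bK\preceq\bI$. For the upper bounds this follows from $\gamma\tr\bK\le1$, because Assumption~\ref{as:up} with a rank-one $\bB$ and Jensen's inequality force $\alpha\ge1$. The upper bounds do not use Appendix~\ref{app:low}.

\section{Initial Study}
\subsection{Preliminary}
Let $\bb=\bS\bH\bw^*$ and $\epsilon'=(1+\epsilon_p)(1+\epsilon_a)-1$. Let $\cF_t$ be generated by $\bw^*$ and the first $t$ steps.

\begin{lemma}[One step]\label{lem:step}
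We have $\E[\cQ_l(y)\bz\mid\bw^*]=\bb$, so that $\bv^*=\bK^{-1}\bb$, and
\begin{equation}\label{eq:D}
0\preceq\bD\preceq\begin{cases}\rho\bA&\text{(multiplicative)},\\
\epsilon_d\bS\bS^\top+\big(\epsilon_f+\epsilon_s(\tr\bH+\epsilon_dp)\big)\bI&\text{(additive)}.\end{cases}
\end{equation}
Conditionally on $\cF_{t-1}$, $\bz_t$ and $\cQ_l(y_t)$, the mean of $g_t$ is $r_t:=\cQ_l(y_t)-\bz_t^\top\bv_{t-1}$, and
\begin{equation}\label{eq:g}
\E g_t^2\le\begin{cases}(1+\epsilon_o)\big(r_t^2+\epsilon'(\bz_t^\top\bv_{t-1})^2\big)&\text{(multiplicative)},\\
r_t^2+\epsilon_p\|\bz_t\|^2+\epsilon_a+\epsilon_o&\text{(additive)}.\end{cases}
\end{equation}
With the lower levels in place of the levels, the right sides of \eqref{eq:D} and \eqref{eq:g} are lower bounds.
\end{lemma}
\begin{proof}
Given $(\bx,y)$, the variables $\bz$ and $\cQ_l(y)$ are independent, with means $\bS\bx$ and $y$. This gives the first claim and $\bD\succeq0$.

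An unbiased quantizer preserves the mean and adds its error covariance to the second moment. Apply this to $\cQ_d,\cQ_s,\cQ_f$ in turn. In the multiplicative case each multiplies the bound on the second moment by $1+\epsilon_i$, so $\bK\preceq(1+\rho)\bA$. In the additive case we get $\bK\preceq\bS(\bH+\epsilon_d\bI)\bS^\top+\epsilon_s\tr(\bH+\epsilon_d\bI)\bI+\epsilon_f\bI$.

Likewise $\E g_t^2=r_t^2+V_p+V_a+V_o$, where $V_i$ is the variance that $\cQ_i$ adds to $g_t$. Put $h=\bz_t^\top\bv_{t-1}$. In the multiplicative case,
\[
V_p\le\epsilon_ph^2,\qquad V_a\le\epsilon_a(h^2+V_p),\qquad V_o\le\epsilon_o(r_t^2+V_p+V_a).
\]
In the additive case $V_p\le\epsilon_p\|\bz_t\|^2$, $V_a\le\epsilon_a$ and $V_o\le\epsilon_o$. This proves \eqref{eq:g}. Each use of Definition~\ref{def:q} reverses for the lower levels.
\end{proof}

In the additive case, (S2) and (S3) therefore give $\bD\lesssim\delta\bI$ and $\tr\bK\lesssim1+M\delta$.

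\subsection{Excess Risk Decomposition}
Define
\[
\bG_t=\gamma\sum_{j=0}^{t-1}(\bI-\gamma\bK)^j=\bK^{-1}\big(\bI-(\bI-\gamma\bK)^t\big),\qquad \bG=\frac1N\sum_{t=0}^{N-1}\bG_t .
\]
These are functions of $\bK$. At an eigenvalue $\mu$ of $\bK$ and for $t\le N$, the value of $\bG_t$ lies between $0$ and $\min\{1/\mu,1/\tau\}$. Hence
\begin{equation}\label{eq:G}
0\preceq\bG_t\bK\bG_t\preceq\bG_t\preceq\bK^{-1},\qquad \bG_t\preceq2(\bK+\tau\bI)^{-1},
\end{equation}
and the same holds for $\bG$. Now $\bK\succeq\bA$, and $\bH^{1/2}\bS^\top\bA^{-1}\bS\bH^{1/2}$ is an orthogonal projection, so
\begin{equation}\label{eq:P}
0\preceq\bP:=\bH^{1/2}\bS^\top\bG\bS\bH^{1/2}\preceq\bH^{1/2}\bS^\top\bK^{-1}\bS\bH^{1/2}\preceq\bI .
\end{equation}
In particular, $\E\|\bv^*\|_\bK^2=\E\,\bb^\top\bK^{-1}\bb\le\E\|\bw^*\|_\bH^2=\tr\bH$.

\begin{lemma}[Exact decomposition]\label{lem:dec}
Let $\bzeta_t=g_t\bz_t-(\bb-\bK\bv_{t-1})$. Then $\cE=\Bias+\Var$, where
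\[
\Bias=\E\|\bS^\top\bG\bb-\bw^*\|_\bH^2,\qquad \Var=\frac1{N^2}\sum_{t=1}^N\E\|\bG_{N-t}\bzeta_t\|_\bA^2 .
\]
\end{lemma}
\begin{proof}
Lemma~\ref{lem:step} gives $\E[\bzeta_t\mid\cF_{t-1}]=0$. Second moments are finite by \eqref{eq:g}, Assumption~\ref{as:up} and induction on $t$. The update reads $\bv_t=(\bI-\gamma\bK)\bv_{t-1}+\gamma(\bb+\bzeta_t)$, and unrolling it gives
\[
\vbar=\bG\bb+\frac1N\sum_{t=1}^N\bG_{N-t}\bzeta_t .
\]
Insert this in the definition of $\cE$. All cross terms have mean zero.
\end{proof}

\section{Upper Bound Analysis}
\subsection{Variance Upper Bound}
We first bound the effective dimension. For every $\eta>0$,
\begin{equation}\label{eq:dim}
d(\eta):=\tr\big(\bA(\bA+\eta\bI)^{-1}\big)=\sum_i\lambda_i\bs_i^\top(\bA+\eta\bI)^{-1}\bs_i\lesssim\eta^{-1/a}.
\end{equation}
To see this, let $k=\lfloor\eta^{-1/a}\rfloor$. If $k\ge M$, use $d(\eta)\le M$. Otherwise, note that the $i$-th summand is at most $1$, because $\lambda_i\bs_i\bs_i^\top\preceq\bA$, and is also at most $\lambda_i\|\bs_i\|^2/\eta$. Thus $d(\eta)\le k+T_k/\eta$, and (S2) gives \eqref{eq:dim}.

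\begin{lemma}\label{lem:var}
Under the hypotheses of Theorem~\ref{thm:mult} or~\ref{thm:add}, $\Var\lesssim\kappa\,\tau^{-1/a}/N$.
\end{lemma}
\begin{proof}
Write $r_t=\xi_t+\bz_t^\top\bv^*-\bz_t^\top\bv_{t-1}$. Since $\frac16+\frac16+\frac23=1$, Cauchy--Schwarz gives
\[
r_t^2\le6\xi_t^2+6(\bz_t^\top\bv^*)^2+\tfrac32(\bz_t^\top\bv_{t-1})^2 .
\]
By \eqref{eq:g}, Assumption~\ref{as:up} and $\E\|\bv^*\|_\bK^2\le\tr\bH$,
\begin{equation}\label{eq:nu}
\E\,\bzeta_t\bzeta_t^\top\preceq\E\,g_t^2\bz_t\bz_t^\top\preceq\nu_t\bK,\qquad \nu_t:=\nu_0+\tfrac32c\,\E\|\bv_{t-1}\|_\bK^2 ,
\end{equation}
where
\begin{align*}
c&=\kappa\alpha,&\nu_0&=6\kappa(\overline\sigma^2+\alpha\tr\bH)&&\text{(multiplicative)},\\
c&=\alpha,&\nu_0&=6(\overline\sigma^2+\alpha\tr\bH)+\alpha\epsilon_p\tr\bK+\epsilon_a+\epsilon_o&&\text{(additive)}.
\end{align*}
In both cases $c,\nu_0\lesssim\kappa$, and the stepsize condition says that $\gamma\tr\bK\le1/c$.

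Now expand $\|\bv_t\|^2$ and use $2\langle\bv,\bK(\bv^*-\bv)\rangle\le4\|\bv^*\|_\bK^2-\frac74\|\bv\|_\bK^2$:
\begin{align*}
\E\|\bv_t\|^2-\E\|\bv_{t-1}\|^2
&=2\gamma\,\E\langle\bv_{t-1},\bK(\bv^*-\bv_{t-1})\rangle+\gamma^2\,\E\, g_t^2\|\bz_t\|^2\\
&\le\gamma\Big(4\tr\bH-\tfrac74\E\|\bv_{t-1}\|_\bK^2+\frac{\nu_t}c\Big)
=\frac\gamma{6c}\big(24c\tr\bH+7\nu_0-\nu_t\big).
\end{align*}
The left sides sum to $\E\|\bv_N\|^2\ge0$. Hence $\frac1N\sum_{t=1}^N\nu_t\le24c\tr\bH+7\nu_0\lesssim\kappa$. By \eqref{eq:nu}, \eqref{eq:G}, $\bK\succeq\bA$ and \eqref{eq:dim},
\[
\Var\le\frac1{N^2}\sum_{t=1}^N\nu_t\tr(\bA\bG_{N-t}\bK\bG_{N-t})\le\frac{2d(\tau)}{N^2}\sum_{t=1}^N\nu_t\lesssim\frac{\kappa\,\tau^{-1/a}}N .\qedhere
\]
\end{proof}

\subsection{Bias Upper Bound}
\begin{lemma}\label{lem:bias}
Let $\Delta=\rho^2$ in the multiplicative case and $\Delta=\delta^{1-1/a}$ in the additive case. Then $\Bias\lesssim\min\{1,\ M^{1-a}+\tau^{1-1/a}+\Delta\}$.
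\end{lemma}
\begin{proof}
Let $\bPhi=\bI-\bG\bK=\frac1N\sum_{t<N}(\bI-\gamma\bK)^t=\tau\bG_N$. Then $0\preceq\bPhi\preceq\bI$ and $\bK\bPhi\preceq\tau\bI$, so $\bPhi\bK\bPhi\preceq\tau\bI$. For any $\bu\in\mathbb R^M$, put $\be=\bw^*-\bS^\top\bu$. Since $\bb=\bK\bu-\bD\bu+\bS\bH\be$,
\[
\bH^{1/2}(\bw^*-\bS^\top\bG\bb)=(\bI-\bP)\bH^{1/2}\be+\bH^{1/2}\bS^\top\bPhi\bu+\bH^{1/2}\bS^\top\bG\bD\bu .
\]
Bound the first term by \eqref{eq:P}. For the other two, use $\bA\preceq\bK$ with $\bPhi\bK\bPhi\preceq\tau\bI$ and $\bG\bK\bG\preceq\bK^{-1}$. This gives
\begin{equation}\label{eq:tri}
\|\bS^\top\bG\bb-\bw^*\|_\bH\le\|\be\|_\bH+\sqrt\tau\,\|\bu\|+\|\bD\bu\|_{\bK^{-1}} .
\end{equation}
The choice $\bu=0$ shows that $\Bias\le\tr\bH\lesssim1$.

Next, for $0\le k\le M/4$, take $\bu=\bS_k(\bS_k^\top\bS_k)^{-1}(w_1^*,\dots,w_k^*)^\top$, with $\bu=0$ if $k=0$. The first $k$ coordinates of $\be$ vanish, and $\E[w_i^*\bu]=0$ for $i>k$. By (S1), the matrix $\E\,\bu\bu^\top=\bS_k(\bS_k^\top\bS_k)^{-2}\bS_k^\top$ has rank $k$ and norm at most $16$. With (S2), we obtain
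\[
\E\|\be\|_\bH^2\le\sum_{i>k}\lambda_i+16T_k\lesssim(k+1)^{1-a},\qquad \E\|\bu\|^2\le16k,\qquad \E\|\bu\|_\bA^2\le16T_0\lesssim1 .
\]
In the multiplicative case, $0\preceq\bD\preceq\rho\bA$ gives $\bD\bK^{-1}\bD\preceq\bD\bA^{-1}\bD\preceq\rho^2\bA$. In the additive case, $0\preceq\bD\preceq\bK$ gives $\bD\bK^{-1}\bD\preceq\bD\lesssim\delta\bI$. Squaring \eqref{eq:tri} and averaging therefore yields
\[
\Bias\lesssim(k+1)^{1-a}+\begin{cases}\tau k+\rho^2&\text{(multiplicative)},\\(\tau+\delta)k&\text{(additive)}.\end{cases}
\]
Choose $k=\lfloor\min\{M/4,\eta^{-1/a}\}\rfloor$, with $\eta=\tau$ and $\eta=\tau+\delta$ respectively. Then $(k+1)^{1-a}+\eta k\lesssim M^{1-a}+\eta^{1-1/a}$, which proves the lemma.
\end{proof}

\section{Lower Bound Analysis}\label{app:low}
Assume the hypotheses of Theorem~\ref{thm:low}. By Lemma~\ref{lem:step} and (S4),
\begin{equation}\label{eq:Dlow}
\bD\succeq\ur\bA\quad\text{(multiplicative)},\qquad \bD\gtrsim\ud\bI\quad\text{(additive)}.
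\end{equation}

\subsection{Variance Lower Bound}
\begin{lemma}\label{lem:varlow}
If Assumption~\ref{as:low} holds and $N\ge8$, then $\Var\gtrsim_\gamma(1-\epsilon_3)\uk\min\{M,n\}/N$.
\end{lemma}
Like \citet{ztlz}, we bound the size of the iterate through its mean, compare $\bA$ with $\bK$, and count the large eigenvalues of $\bK$.

\begin{proof}
Constants in this proof may depend on $\gamma$, so that $\tau\lesssim1$. Let $\bW=\bK(\bK+4\tau\bI)^{-2}$. The inequality $(1-\gamma\mu)^t\le1/(1+t\gamma\mu)$ gives $\bG_t\succeq(\bK+(t\gamma)^{-1}\bI)^{-1}$, and hence
\begin{equation}\label{eq:W}
\bG_t\bK\bG_t\succeq\bW\qquad\text{for }t\ge N/4 .
\end{equation}

\emph{The noise.} We claim that $\E\,\bzeta_t\bzeta_t^\top\gtrsim\uk\bK$ when $t-1\ge N/4$. Given $\cF_{t-1}$ and $\bz_t$, both $g_t$ and $r_t$ have mean $m_t=\bz_t^\top(\bv^*-\bv_{t-1})$, and the second moment of $r_t$ exceeds that of $\xi_t$ by $m_t^2$. Subtract $m_t^2$ from the reverse of \eqref{eq:g} to bound the conditional variance of $g_t$. The law of total covariance and Assumption~\ref{as:low} then give
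\[
\E\,\bzeta_t\bzeta_t^\top\succeq\E\big[\operatorname{Var}(g_t\mid\cF_{t-1},\bz_t)\,\bz_t\bz_t^\top\big]\succeq
\begin{cases}(1+\ue_o)\big(\underline\sigma^2+\beta\ue'\,\E\|\bv_{t-1}\|_\bK^2\big)\bK,\\
\big(\underline\sigma^2+\beta\ue_p\tr\bK+\ue_a+\ue_o\big)\bK,\end{cases}
\]
in the multiplicative and additive cases respectively. By (S1) and (S2), $\|\bs_1\|\eqsim1$. In the additive case, \eqref{eq:Dlow} now gives $\tr\bK\gtrsim1+M\ud$, and the claim follows. In the multiplicative case, use $\E[\bv_{t-1}\mid\bw^*]=\bG_{t-1}\bb$. Jensen's inequality, \eqref{eq:W} and Cauchy--Schwarz give
\[
\E\|\bv_{t-1}\|_\bK^2\ge\E\,\bb^\top\bW\bb\ge\lambda_1^2\,\bs_1^\top\bW\bs_1\ge\frac{\lambda_1^2\|\bs_1\|^4}{\bs_1^\top(\bK+8\tau\bI+16\tau^2\bK^{-1})\bs_1}\gtrsim\frac1{1+\rho}.
\]
The last step uses $\mu_1(\bK)\le(1+\rho)T_0$ and $\lambda_1\bs_1^\top\bK^{-1}\bs_1\le1$. This proves the claim.

At least $N/4$ indices $t$ satisfy both $t-1\ge N/4$ and $N-t\ge N/4$. Keeping only these in Lemma~\ref{lem:dec} and using \eqref{eq:W}, we get $\Var\gtrsim\uk\tr(\bA\bW)/N$.

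\emph{The trace.} We have $\mu_j(\bA)\gtrsim j^{-a}$ for all $j\le M$. For $j\le M/4$ this follows from $\bA\succeq\lambda_j\bS_j\bS_j^\top$ and (S1). For larger $j$ it follows from $\bA\succeq\lambda_{2M}\bS_{2M}\bS_{2M}^\top$ and (S4). So $\bK\lesssim(1+M^a\delta)\bA$ in the additive case, while $\bK\preceq(1+\rho)\bA$ in the multiplicative case. Either way $\bA\gtrsim(1-\epsilon_3)\bK$, and
\[
\tr(\bA\bW)\gtrsim(1-\epsilon_3)\sum_{j=1}^M\Big(\frac{\mu_j(\bK)}{\mu_j(\bK)+4\tau}\Big)^2 .
\]
Since $n\ge\tau^{-1/a}\gtrsim1$, every $j\le\lceil\min\{M,n\}\rceil$ satisfies $j\lesssim n$. For such $j$, \eqref{eq:Dlow} gives $\mu_j(\bK)\gtrsim(1+\ur)n^{-a}=\tau$ in the multiplicative case, and $\mu_j(\bK)\gtrsim n^{-a}+\ud\ge\tau$ in the additive case. The sum is therefore at least a constant times $\min\{M,n\}$.
\end{proof}

\subsection{Bias Lower Bound}
\begin{lemma}\label{lem:biaslow}
$\Bias\gtrsim\min\{1,\ M^{1-a}+\tau^{1-1/a}+\underline\Delta\}$.
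\end{lemma}
\begin{proof}
By the isotropic prior, $\Bias=\tr\big(\bH(\bI-\bP)^2\big)\ge\sum_i\lambda_i(1-P_{ii})^2$. Let $\eta=\tau$ in the multiplicative case and $\eta=\tau+\ud$ in the additive case, so that $\bK+\tau\bI\gtrsim\bA+\eta\bI$. By \eqref{eq:G} and \eqref{eq:dim},
\[
\tr\bP=\tr(\bA\bG)\lesssim d(\eta)\lesssim\eta^{-1/a}.
\]
Also $\tr\bP\le M$, since $\bP\preceq\bI$ has rank at most $M$. Put $m=\max\{1,\lceil\tr\bP\rceil\}$, so that $2m\le2M\le p$. Cauchy--Schwarz over the first $2m$ coordinates gives
\[
\Bias\ge\lambda_{2m}\frac{(2m-\tr\bP)^2}{2m}\ge\frac{m\lambda_{2m}}2\gtrsim m^{1-a}\gtrsim\min\{1,\ M^{1-a}+\eta^{1-1/a}\}.
\]
This settles the additive case. In the multiplicative case we also have $P_{11}\le\lambda_1\bs_1^\top\bK^{-1}\bs_1\le1/(1+\ur)$. The first coordinate alone then gives $\Bias\ge\lambda_1\ur^2/(1+\ur)^2\gtrsim\min\{1,\ur^2\}$.
\end{proof}

\section{Scaling Laws}
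\begin{proof}[Proof of Theorems~\ref{thm:mult} and~\ref{thm:add}]
Lemmas~\ref{lem:dec}, \ref{lem:var} and~\ref{lem:bias} give \eqref{eq:mult} and \eqref{eq:add}. To deduce \eqref{eq:orig}, note that $M_{\rm eff}\le M$ and
\[
(N\gamma)^{1/a-1}+\frac{\kappa(N\gamma)^{1/a}}N\lesssim_\gamma\kappa N^{1/a-1}\le N_{\rm eff}^{1/a-1}.
\]
In the multiplicative case, $\min\{1,\rho^2\}\le2\epsilon_3$. In the additive case, $\min\{1,\delta^{1-1/a}\}\le M^{1-a}+2\epsilon_3$, because either $\delta\le M^{-a}$ or $\epsilon_3\ge\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Lemmas~\ref{lem:dec}, \ref{lem:biaslow} and~\ref{lem:varlow} give \eqref{eq:low1} and \eqref{eq:low2}. It remains to bound each term of \eqref{eq:low3} by a multiple of $\sigma^2+\cE$. The terms $M^{1-a}$ and $\ue_3^2\le\min\{1,\underline\Delta\}$ are covered by \eqref{eq:low1}. The second term is covered by \eqref{eq:low2} if $n\le M$, and is at most $\gamma^{1-1/a}M^{1-a}$ in the other regime. The last term is covered by \eqref{eq:low2}, since $\ue_3\le1\le\uk$ and $n\gtrsim_\gamma1$.
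\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The hypothesis on the levels gives $\rho\lesssim\ur$ and $\delta\lesssim\ud$. In the multiplicative case, $\kappa\gamma\le1/\tr\bA\le16/\lambda_1$ by the stepsize condition and (S1). So in both cases $\kappa(N\gamma)^{1/a}/N\lesssim(N\gamma)^{1/a-1}\le1$. Now compare \eqref{eq:mult} and \eqref{eq:add} with \eqref{eq:low1}, using $\min\{1,\rho\}\eqsim\epsilon_3$ in the multiplicative case.
\end{proof}

\section{Concentration Lemma}\label{app:conc}
We use one classical result (\citealp[Theorem II.13]{ds}; \citealp[Corollary 5.35]{ver}). Let an $\ell\times m$ matrix, $\ell\ge m$, have independent standard Gaussian entries. Then for every $t\ge0$, with probability at least $1-2e^{-t^2/2}$, all its singular values lie in $[\sqrt\ell-\sqrt m-t,\ \sqrt\ell+\sqrt m+t]$.

\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
For (S1), apply this result to $\sqrt M\,\bS_{\lfloor M/4\rfloor}$ with $t=\sqrt M/4$. Smaller $k$ follow by passing to principal submatrices. For (S3), apply it to $\sqrt M\,\bS^\top$ with $t=\sqrt M$. For (S4), apply it to $\sqrt M\,\bS_q^\top$ with $t=\sqrt q/10$, and note that $1-2^{-1/2}-\frac1{10}>\frac16$.

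For (S2), the variable $X_k=MT_k/\sum_{i>k}\lambda_i$ is a convex combination of $\chi^2_M$ variables. Jensen's inequality gives $\E e^{X_k/4}\le2^{M/2}$, where the expectation is now over $\bS$. By Markov's inequality, $\mathbb P(X_k>2M)\le(2/e)^{M/2}$. A union bound over $0\le k<M$ and the preceding events completes the proof.
\end{proof}

\end{document}
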